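# The Euclidean Dimension of Ordinal Tree Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract**

An ordinal embedding of a tree places its vertices in a metric space so that every strict comparison between tree distances is preserved. The hyperbolic plane admits such an embedding of every tree. For Euclidean space, Suzuki et al. (2019) proved a dimension lower bound that is logarithmic in the maximum degree. In this paper we show that the true worst-case dimension for unweighted trees with $N$ vertices is $\Theta(N^{2/3})$. The lower bound holds for trees of maximum degree three and uses only triplet comparisons. The upper bound is a deterministic construction that preserves all quadruplet comparisons. We also determine the worst-case dimension for every combination of size, degree and depth $h$, up to a factor $O(\log h)$. In particular, the complete $m$-ary tree of depth $h$ has dimension $h^{3-o(1)}\log m$.

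**Keywords:** Ordinal Embedding, Tree Metric, Euclidean Dimension, Hyperbolic Space, Nearly Orthogonal Vectors

## 1. Introduction

In this paper, we ask how many Euclidean dimensions are needed to represent the order of the distances in a hierarchy. Let $\mathcal G$ be a tree with $N$ vertices and graph distance $d_{\mathcal G}$. We seek points $\boldsymbol x_v\in\mathbb R^D$, one for each vertex, such that

$$d_{\mathcal G}(u,v)<d_{\mathcal G}(u',v')\ \Longrightarrow\ \|\boldsymbol x_u-\boldsymbol x_v\|<\|\boldsymbol x_{u'}-\boldsymbol x_{v'}\|. \tag{1}$$

The quadruplet problem imposes (1) on all vertices $u,v,u',v'$. The easier triplet problem imposes it only when $u=u'$, and this common vertex is called the *anchor*.

Suzuki et al. (2019) showed that both problems are always solvable if $\mathbb R^D$ is replaced by the hyperbolic plane. Their Theorem 8 shows that the Euclidean triplet problem is unsolvable once the maximum degree exceeds the $\pi/3$ packing number of the unit sphere in $\mathbb R^D$. That number is exponential in $D$. The resulting lower bound is therefore $O(\log N)$ for every tree, and it is a constant for binary trees. This leaves open whether a modest Euclidean dimension could serve all hierarchies.

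We show that it cannot. A deep tree has many distinct large distances, and their images must occupy disjoint intervals within a bounded range. Most of these intervals are therefore short. Short intervals force many vectors to be nearly orthogonal, which requires far more dimensions than separation by an angle of $\pi/3$.

Our contributions are the following.

- We construct $N$-vertex trees of maximum degree three whose triplet comparisons require dimension $\Omega(N^{2/3})$.
- We give a deterministic embedding of every $N$-vertex tree in dimension at most $111N^{2/3}$ that preserves all quadruplet comparisons. The worst-case dimension is thus determined up to a constant factor for both problems.
- We give upper and lower bounds for prescribed size, degree and depth $h$ that differ by a factor $O(\log h)$. For complete $m$-ary trees, they raise the packing bound $\Omega(\log m)$ to $\Omega(h^3\log m/\log h)$.

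## 2. Related Work

For arbitrary metrics on $N$ points, linear dimension can be necessary. Bilu and Linial (2005) proved this for quadruplets, and Chatziafratis and Indyk (2024) for triplets. Avdiukhin et al. (2024) bounded the dimension in terms of the number of comparisons, and Arvanitakis et al. (2026) studied the loss of accuracy when the dimension is too small. The hard instances in these works are not required to come from trees.

For trees, the closest work is that of Suzuki et al. (2019), whose hyperbolic result builds on Sarkar (2011). Tabaghi et al. (2020) developed spherical packing into a notion of ordinal capacity, which also gives logarithmic dimension bounds. Alon et al. (2008) studied unweighted trees in a given dimension, measuring the largest ratio between two distances whose order is inverted. Altschuler et al. (2025) showed that separating adjacent from non-adjacent pairs in bounded-degree trees has worst-case dimension $\Theta(\log N/\log\log N)$. We know of no published lower bound for (1) on unweighted trees that exceeds order $\log N$.

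Our proofs use several established tools. We pass from nearly orthogonal vectors to dimension through the trace argument of Welch (1974) and the rank theorem of Alon (2009). Our upper bound uses a tree analogue of the Lévy–Ciesielski basis for Brownian motion, together with the nearly orthogonal vectors of DeVore (2007). Keeping coarse coordinates exactly while compressing fine ones is a familiar device in the theory of widths (Kashin, 1977). For shallow trees we use the lemma of Johnson and Lindenstrauss (1984).

## 3. Euclidean Ordinal Embedding

In this section, we fix notation, define the dimensions to be estimated, and state two known results that we use.

**Notations** We write $[n]=\{1,\dots,n\}$. All trees are finite and have unit edge lengths. A subtree is a connected subgraph, and $|\mathcal G|$ is the number of vertices of $\mathcal G$. We write $d$ for $d_{\mathcal G}$ when the tree is clear. For $m\ge2$, let $\mathcal B(m,h)$ be the complete $m$-ary tree of depth $h$, so that

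$$m^h\le|\mathcal B(m,h)|\le m^{h+1}. \tag{2}$$

The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

**Definition 1 (Ordinal Dimensions)** *The quadruplet dimension $D_4(\mathcal G)$ is the least $D\ge1$ for which some embedding in $\mathbb R^D$ satisfies (1) for all $u,v,u',v'$. An embedding that satisfies (1) whenever $u=u'$ is a triplet embedding. The triplet dimension $D_3(\mathcal G)$ is the least $D\geq 1$ for which a triplet embedding in $\mathbb R^D$ exists.*

In the terminology of Suzuki et al. (2019), these embeddings are non-contradictory to the complete graphical ordinal data and to the complete graphical ordinal triplet data, respectively. Ties in $d_{\mathcal G}$ impose no constraint. Clearly $D_3\le D_4$. Neither dimension increases on passing to a subtree, since a subtree inherits its distances.

**Known Results**

**(A)** (Alon, 2009, Theorem 1.1.) Suppose that a real $n\times n$ matrix has diagonal entries of absolute value at least $1/2$ and off-diagonal entries of absolute value at most $\varepsilon$, where $1/(2\sqrt n)\le\varepsilon<1/4$. Then its rank is at least $c\ln n/(\varepsilon^2\ln(1/\varepsilon))$.

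**(JL)** (Johnson and Lindenstrauss, 1984.) For $0<\varepsilon<1/2$, any $N\ge2$ points of a Euclidean space can be mapped to $\mathbb R^D$, with $D\le C\varepsilon^{-2}\ln N$, so that every squared distance changes by a factor in $[1-\varepsilon,1+\varepsilon]$.

## 4. Hyperbolic vs. Euclidean

In this section, we recall the hyperbolic result and then state our bounds for Euclidean space.

**Hyperbolic Space Case** Every tree has an embedding in the hyperbolic plane that satisfies the analogue of (1) for all quadruplets (Suzuki et al., 2019, Theorem 3). Thus each lower bound below concerns data that two hyperbolic dimensions represent without error.

**Euclidean Space Case** Our first theorem determines the worst-case dimension as a function of the number of vertices.

**Theorem 2** *Let $N\ge2$.*

*(a) Every tree $\mathcal G$ with $N$ vertices has an embedding in $\mathbb R^D$, with $D\le111N^{2/3}$, such that*

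$$\Big|\,\|\boldsymbol x_u-\boldsymbol x_v\|^2-d_{\mathcal G}(u,v)\Big|<\frac12\qquad\text{for all }u,v. \tag{3}$$

*In particular, $D_3(\mathcal G)\le D_4(\mathcal G)\le111N^{2/3}$.*

*(b) Some tree $\mathcal G$ with $N$ vertices and maximum degree at most three has $D_3(\mathcal G)\ge cN^{2/3}$.*

Condition (3) implies (1) because tree distances are integers. Many hierarchies are shallow, so the next theorem takes depth and degree into account as well.

**Theorem 3** *Let $m,h\ge2$ and $2\le N\le|\mathcal B(m,h)|$.*

*(a) Every tree $\mathcal G$ with $N$ vertices and diameter at most $2h$, and hence every $N$-vertex subtree of $\mathcal B(m,h)$, satisfies*

$$D_4(\mathcal G)\le C\min\big\{N^{2/3},\ h^2\ln N\big\}.$$

*(b) Some $N$-vertex subtree $\mathcal G$ of $\mathcal B(m,h)$ satisfies*

$$D_3(\mathcal G)\ge c\min\Big\{N^{2/3},\ \frac{h^2\ln N}{\ln h}\Big\}.$$

**Corollary 4** *For all $m,h\ge2$,*

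$$c\,\frac{h^3\ln m}{\ln h}\le D_3(\mathcal B(m,h))\le D_4(\mathcal B(m,h))\le C\,h^3\ln m .$$

Theorems 2 and 3 are proved in the Supplementary Materials below. To obtain Corollary 4, take $N=|\mathcal B(m,h)|$ in Theorem 3. By (2), $h\ln m\le\ln N\le2h\ln m$. Moreover, $h^2\ln N/\ln h\le(\log_2N)^3=O(N^{2/3})$, so the minimum in part (b) has the order of its second term.

**Remark 5 (Comparison with the packing bound)** *Over $N$-vertex trees, Theorem 8 of Suzuki et al. (2019) gives a lower bound of order $\log N$. Theorem 2 replaces it by the optimal order $N^{2/3}$, on trees for which the packing bound is a constant. For $\mathcal B(m,h)$, Corollary 4 shows that the packing bound has the correct order only when the depth is bounded. For example, the complete binary tree with $N$ vertices has dimension $(\log N)^{3-o(1)}$. Our lower bounds also apply to embeddings ranked by cosine similarity, which orders pairs of unit vectors in reverse order of Euclidean distance.*

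**Remark 6 (Sharpness)** *The two bounds in Theorem 3 match up to a constant when $h\ge N^{1/3}$ and when $h$ is bounded. In general they leave a factor $O(\ln h)$, which we do not remove. It comes from the factor $\ln(1/\varepsilon)$ that separates (A) from the random construction of nearly orthogonal vectors; see Alon (2009) and Milo (2026). We have not optimized the absolute constants.*

## 5. Conclusion

We have shown that preserving the distance comparisons of an $N$-vertex tree takes $\Theta(N^{2/3})$ Euclidean dimensions in the worst case, whereas two hyperbolic dimensions always suffice. This order is the same for triplets and quadruplets, and it is unchanged if the degree is bounded by three. For complete trees the dimension is logarithmic in the degree and, up to a logarithmic factor, cubic in the depth. Determining that factor remains open.

# Supplementary Materials

## A. Proofs of the Upper Bounds

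We first write the tree distance exactly as a squared Euclidean distance. The coordinates are chosen so that, after a few are set aside, the rest have small $\ell_1$ norm.

**Lemma 7** *Let $\mathcal G$ be a tree with vertex set $V$, where $|V|=N\ge2$, and let $\lambda>0$. There are functions $\varphi_P:V\to\mathbb R$, indexed by a set $\mathcal P$ of size $N-1$, and a subset $\mathcal P_0\subseteq\mathcal P$ of size at most $2N/\lambda$, such that for all $u,v\in V$,*

$$\sum_{P\in\mathcal P}\big(\varphi_P(u)-\varphi_P(v)\big)^2=d(u,v), \tag{4}$$

$$\sum_{P\notin\mathcal P_0}|\varphi_P(v)|\le(2+\sqrt2)\sqrt\lambda . \tag{5}$$

**Proof** *Pieces.* Every tree has a centroid, that is, a vertex whose deletion leaves components of at most half the original size. Fix a vertex $o$ and delete it. Then delete a centroid from each remaining component, and repeat until no vertex is left.

Call the vertex set of any component arising in this process a *piece*. Let $\mathcal P$ be the set of pieces, and let $v_P$ be the centroid deleted from $P$. The map $P\mapsto v_P$ is a bijection onto $V\setminus\{o\}$. Two distinct pieces are either nested, or disjoint with no edge between them. Moreover,

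$$Q\subsetneq P\ \Longrightarrow\ v_P\notin Q\ \text{ and }\ |Q|\le|P|/2. \tag{6}$$

*An orthonormal basis.* Let $H$ be the space of functions $f:V\to\mathbb R$ with $f(o)=0$, with inner product

$$\langle f,g\rangle_H=\sum_{\text{edges }\{u,v\}}\big(f(u)-f(v)\big)\big(g(u)-g(v)\big).$$

For $S\subseteq V\setminus\{o\}$, let $H(S)$ be the subspace of functions vanishing outside $S$. It has dimension $|S|$. We may therefore choose a unit vector $\varphi_P\in H(P)$ orthogonal to $H(P\setminus\{v_P\})$.

If $Q\subsetneq P$, then $\varphi_Q\perp\varphi_P$ by (6). If $P$ and $Q$ are disjoint, then no edge meets both, and again $\varphi_Q\perp\varphi_P$. Since $|\mathcal P|=N-1=\dim H$, these functions form an orthonormal basis of $H$.

Taking increments along the edges identifies $H$ isometrically with $\mathbb R^{N-1}$. The functional $f\mapsto f(u)-f(v)$ is a signed sum of $d(u,v)$ distinct increments, so its squared norm is $d(u,v)$. Parseval's identity gives (4).

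*Large and small pieces.* Put $\mathcal P_0=\{P:|P|>\lambda\}$. For each $i\ge0$, the pieces with sizes in $(2^i\lambda,2^{i+1}\lambda]$ are pairwise disjoint by (6). There are thus at most $N/(2^i\lambda)$ of them, and summing over $i$ gives $|\mathcal P_0|\le2N/\lambda$.

For $v\in P$, let $u$ be the first vertex outside $P$ on the path from $v$ to $o$. Then $d(u,v)\le|P|$ and $\varphi_P(u)=0$, so (4) gives $|\varphi_P(v)|\le\sqrt{|P|}$. Only pieces containing $v$ contribute to (5). They form a chain in which the size at least halves at each step. Hence the sum in (5) is at most $\sqrt\lambda\sum_{i\ge0}2^{-i/2}=(2+\sqrt2)\sqrt\lambda$. ∎

**Proof of Theorem 2(a)** By Bertrand's postulate, there is a prime $q=\tau N^{1/3}$ with $4\le\tau\le8$. Apply Lemma 7 with $\lambda=q/188$.

There are $q^3\ge N$ polynomials of degree at most two over $\mathbb F_q$. Assign distinct ones to the pieces $P\notin\mathcal P_0$. Following DeVore (2007), let $\boldsymbol e_P\in\mathbb R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator vector of the graph of the polynomial assigned to $P$. Each graph has $q$ points, and two graphs share at most two. Thus $\|\boldsymbol e_P\|=1$, and $|\langle\boldsymbol e_P,\boldsymbol e_Q\rangle|\le2/q$ for $P\ne Q$. Define

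$$\boldsymbol x_v=\Big(\big(\varphi_P(v)\big)_{P\in\mathcal P_0},\ \sum_{P\notin\mathcal P_0}\varphi_P(v)\,\boldsymbol e_P\Big).$$

Fix $u,v$ and write $\delta_P=\varphi_P(u)-\varphi_P(v)$. By (4) and (5),

$$\Big|\,\|\boldsymbol x_u-\boldsymbol x_v\|^2-d(u,v)\Big|
=\Big|\sum_{\substack{P,Q\notin\mathcal P_0\\P\ne Q}}\delta_P\delta_Q\langle\boldsymbol e_P,\boldsymbol e_Q\rangle\Big|
\le\frac2q\Big(2(2+\sqrt2)\sqrt\lambda\Big)^2<\frac{94\lambda}q=\frac12 .$$

The dimension is at most $2N/\lambda+q^2=(376/\tau+\tau^2)N^{2/3}$. The coefficient is convex in $\tau$ and equals $110$ and $111$ at the endpoints of $[4,8]$, so it is at most $111$. ∎

**Proof of Theorem 3(a)** The first term comes from Theorem 2(a). For the second, apply (JL) with $\varepsilon=1/(5h)$ to the points $(\varphi_P(v))_{P\in\mathcal P}$. By (4), their squared distances are $d(u,v)\le2h$. Each changes by at most $2/5$, so (3) holds in dimension $O(h^2\ln N)$. ∎

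## B. Proofs of the Lower Bounds

### B.1. From Triplets to Nearly Orthogonal Vectors

**Definition 8 (Forked Tree)** *Let $k\ge2$, $K\ge1$ and $1\le s\le2K$ be integers. Start from $\mathcal B(k,s)$, with root $o$ and with leaves identified with the words $w\in[k]^s$. The tree $\mathcal F(k,s,K)$ is obtained by adding the following paths.*

- *At each leaf $w$, attach two paths of $4K$ edges, labelled $+$ and $-$. The vertex at distance $\ell$ from $w$ on path $\sigma$ is denoted by $(w,\sigma,\ell)$.*
- *At the root, attach a reference path $o=p_0,p_1,\dots,p_{s+4K}$.*

For $w\ne w'$, let $r(w,w')\in[s]$ be $s$ minus the length of the longest common prefix of $w$ and $w'$. Then

$$\begin{aligned}
d\big((w,\sigma,\ell),(w',\sigma',\ell)\big)&=2\ell+2r(w,w'),\\
d\big((w,+,\ell),(w,-,\ell)\big)&=2\ell,\\
d\big((w,\sigma,\ell),p_t\big)&=\ell+s+t .
\end{aligned} \tag{7}$$

The size of the tree satisfies

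$$|\mathcal F(k,s,K)|\le2k^s+8Kk^s+6K\le13Kk^s. \tag{8}$$

If $k\le m$ and $7K\le h$, then $\mathcal F(k,s,K)$ is a subtree of $\mathcal B(m,h)$. Indeed, place $o$ at a child of the root of $\mathcal B(m,h)$, and lead the reference path through that root and down through another child. The depth used is $1+s+4K\le7K$.

**Lemma 9** *Suppose that $\mathcal F(k,s,K)$ has a triplet embedding in $\mathbb R^D$. Then there are unit vectors $\boldsymbol z_{j,w}\in\mathbb R^D$ and numbers $g(j,r)\ge0$, for $j\in[K]$, $w\in[k]^s$ and $r\in[s]$, such that*

$$|\langle\boldsymbol z_{j,w},\boldsymbol z_{j,w'}\rangle|\le g\big(j,r(w,w')\big)\qquad\text{for all }j\text{ and all }w\ne w', \tag{9}$$

$$\sum_{j=1}^Kg(j,r)\le16\qquad\text{for every }r. \tag{10}$$

**Proof** Translate the embedding so that $\boldsymbol x_o=\boldsymbol 0$, and put

$$\ell_j=2K+2j,\qquad
\boldsymbol y_{j,w}=\boldsymbol x_{(w,+,\ell_j)}-\boldsymbol x_{(w,-,\ell_j)},\qquad
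\rho=\max_{w,\sigma}\|\boldsymbol x_{(w,\sigma,2K)}\|.$$

The anchor $o$ gives $\|\boldsymbol x_{(w,\sigma,2K)}\|>\|\boldsymbol x_{(w,\sigma,1)}\|$, so $\rho>0$.

*Step 1: a common scale.* Let $a=(w,\sigma,\ell_j)$ and $a_0=(w,\sigma,2K)$. Since $\ell_j>2K$, the anchor $o$ gives $\|\boldsymbol x_a\|>\rho$. Since $d(a_0,a)\le2K<2K+s=d(a_0,o)$, the anchor $a_0$ gives $\|\boldsymbol x_a-\boldsymbol x_{a_0}\|<\|\boldsymbol x_{a_0}\|\le\rho$. Finally, $d(a,o)=\ell_j+s<2\ell_j$, so (7) and the anchor $a$ give $\|\boldsymbol y_{j,w}\|>\|\boldsymbol x_a\|$. Therefore

$$\|\boldsymbol x_{(w,\sigma,\ell_j)}\|<2\rho,\qquad\|\boldsymbol y_{j,w}\|>\rho. \tag{11}$$

*Step 2: disjoint intervals.* Say that a pair $(a,b)$ has *type* $(j,r)$ if $a=(w,\sigma,\ell_j)$ and $b=(w',\sigma',\ell_j)$, where $w\ne w'$ and $r(w,w')=r$. Let $I(j,r)$ be the smallest closed interval containing $\|\boldsymbol x_a-\boldsymbol x_b\|^2$ for all pairs of this type. By (11), $I(j,r)\subseteq[0,16\rho^2]$.

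We claim that $I(j,r)$ lies strictly to the left of $I(j+1,r)$ for $j<K$. Let $(a,b)$ have type $(j,r)$ and let $(a',b')$ have type $(j+1,r)$. These pairs share no vertex, so we compare them through the reference path. Put $t=\ell_j+2r-s+1$. Since $s<\ell_j\le4K-2$ and $1\le r\le s$, we have $1\le t\le s+4K$, so $p_t$ exists. With $L=2\ell_j+2r$, (7) gives

$$d(a,b)=L,\quad d(a,p_t)=L+1,\quad d(p_t,a')=L+3,\quad d(a',b')=L+4.$$

Using the anchors $a$, $p_t$ and $a'$ in turn, we obtain

$$\|\boldsymbol x_a-\boldsymbol x_b\|<\|\boldsymbol x_a-\boldsymbol x_{p_t}\|<\|\boldsymbol x_{p_t}-\boldsymbol x_{a'}\|<\|\boldsymbol x_{a'}-\boldsymbol x_{b'}\|,$$

which proves the claim. Define $g(j,r)$ to be the length of $I(j,r)$ divided by $\rho^2$. For fixed $r$, the intervals are disjoint subsets of $[0,16\rho^2]$, and (10) follows.

*Step 3: inner products.* Let $w\ne w'$ and $r=r(w,w')$. Write $a_\pm=(w,\pm,\ell_j)$ and $b_\pm=(w',\pm,\ell_j)$. Then

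$$2\langle\boldsymbol y_{j,w},\boldsymbol y_{j,w'}\rangle
=\|\boldsymbol x_{a_+}-\boldsymbol x_{b_-}\|^2+\|\boldsymbol x_{a_-}-\boldsymbol x_{b_+}\|^2-\|\boldsymbol x_{a_+}-\boldsymbol x_{b_+}\|^2-\|\boldsymbol x_{a_-}-\boldsymbol x_{b_-}\|^2 .$$

All four squared distances lie in $I(j,r)$, so $|\langle\boldsymbol y_{j,w},\boldsymbol y_{j,w'}\rangle|\le\rho^2g(j,r)$. By (11), the vectors $\boldsymbol z_{j,w}=\boldsymbol y_{j,w}/\|\boldsymbol y_{j,w}\|$ satisfy (9). ∎

We use Lemma 9 in two ways. The first keeps all the words and bounds the inner products in mean square. The second discards some words to obtain a uniform bound.

**Lemma 10** *Let $K\ge2$ be a power of two and let $s=2\log_2K$. Then $D_3(\mathcal F(2,s,K))\ge K^2/1522$.*

**Proof** We have $1\le s\le2K$, so the tree is defined. Apply Lemma 9 to a triplet embedding in $\mathbb R^D$. Since $\sum_{r=1}^s2^{(r-1)/2}<K/(\sqrt2-1)$, averaging over $j$ and using (10) gives an index $j$ with

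$$\sum_{r=1}^s2^{(r-1)/2}g(j,r)\le\frac{16}{\sqrt2-1}<39 .$$

Let $\Gamma$ be the Gram matrix of the $n=2^s=K^2$ vectors $\boldsymbol z_{j,w}$. For each $w$, exactly $2^{r-1}$ words $w'$ have $r(w,w')=r$. By (9), the sum of the squared entries in any row of $\Gamma$ is at most

$$1+\sum_{r=1}^s2^{r-1}g(j,r)^2\le1+\Big(\sum_{r=1}^s2^{(r-1)/2}g(j,r)\Big)^2\le1522 .$$

The matrix $\Gamma$ has at most $D$ nonzero eigenvalues. The Cauchy–Schwarz inequality now gives $n^2=(\operatorname{tr}\Gamma)^2\le D\operatorname{tr}(\Gamma^2)\le1522\,Dn$. ∎

**Lemma 11** *If $\mathcal F(k,s,K)$ has a triplet embedding in $\mathbb R^D$, then there is a family of at least $k^{s/2}$ unit vectors in $\mathbb R^D$ whose pairwise inner products have absolute value at most $32/K$.*

**Proof** By (10), some $j$ satisfies $\sum_rg(j,r)\le16s/K$. The set $R=\{r\in[s]:g(j,r)\le32/K\}$ therefore has at least $s/2$ elements. Consider the $k^{|R|}$ words that have the letter $1$ at every position outside $\{s+1-r:r\in R\}$. Two distinct such words $w,w'$ first differ at a position $s+1-r$ with $r\in R$, and then $r(w,w')=r$. By (9), the corresponding vectors $\boldsymbol z_{j,w}$ form the required family. ∎

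### B.2. Choice of Parameters

**Proof of Theorem 3(b)** Since $D_3\ge1$, we may assume $N\ge104$ by decreasing $c$. It suffices to find a suitable subtree with at most $N$ vertices. It can then be enlarged inside $\mathcal B(m,h)$ to exactly $N$ vertices without decreasing $D_3$.

*Case 1: $h<1000$.* Here the packing obstruction of Suzuki et al. (2019) is enough. Take a star with $k=\min\{m,N-1\}\ge2$ leaves. By (2), $k\ge N^{1/1000}$.

In a triplet embedding in $\mathbb R^D$, the distance between two leaves strictly exceeds the distance from either of them to the center. Hence no leaf coincides with the center, and any two leaves subtend an angle greater than $\pi/3$ there. The $k$ unit directions of the leaves are thus more than $1$ apart. Balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $k\le3^D$. Therefore $D\ge\ln N/(1000\ln3)$, which suffices because $h$ is bounded.

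*Case 2: $h\ge1000$ and $N\le h^{16}$.* Let $K$ be the largest power of two not exceeding $\min\{h/7,(N/13)^{1/3}\}$. Then $K\ge2$. The tree $\mathcal F(2,2\log_2K,K)$ is a subtree of $\mathcal B(m,h)$, and by (8) it has at most $13K^3\le N$ vertices. By Lemma 10, its triplet dimension is at least

$$K^2/1522\ge c\min\{N^{2/3},h^2\}.$$

This suffices because $\ln N/\ln h\le16$.

*Case 3: $h\ge1000$ and $N>h^{16}$.* Put $K=\lfloor h/7\rfloor$, so that $K\ge142$ and $8K\ge h+1$. Let $k=\min\{m,\lfloor\sqrt N\rfloor\}\ge2$, and let $s$ be the largest element of $[2K]$ with $k^s\le\sqrt N$.

We first check that $k^s\ge N^{1/4}$. If $k^{s+1}>\sqrt N$, this follows from $k^{2s}\ge k^{s+1}$. Otherwise $s=2K$ and $k^2\le\sqrt N$, which forces $k=m$. Then (2) gives $k^s=m^{2K}\ge m^{(h+1)/4}\ge N^{1/4}$.

The tree $\mathcal F(k,s,K)$ is a subtree of $\mathcal B(m,h)$. By (8), it has at most $13K\sqrt N\le2h\sqrt N\le N$ vertices. Given a triplet embedding of it in $\mathbb R^D$, Lemma 11 yields $n\ge N^{1/8}>h^2$ unit vectors whose pairwise inner products have absolute value at most $\varepsilon=32/K$. Since

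$$\frac1{2\sqrt n}\le\frac1h\le\varepsilon<\frac14,$$

we may apply (A) to their Gram matrix, whose rank is at most $D$. Using $K\ge h/8$, we obtain

$$D\ge\frac{c\ln n}{\varepsilon^2\ln(1/\varepsilon)}\ge\frac c{8\cdot256^2}\cdot\frac{h^2\ln N}{\ln h}.$$

This completes the last case. ∎

**Proof of Theorem 2(b)** Apply Theorem 3(b) with $m=2$ and $h=N$. The minimum there equals $N^{2/3}$, and every subtree of $\mathcal B(2,N)$ has maximum degree at most three. ∎
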